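# A short proof of global convergence for non-degenerate multi-directional search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Gómez and Gómez for descent methods that search in several directions at once. For a continuously differentiable function on $\mathbb{R}^n$ or on a Hilbert space, every norm accumulation point is stationary, provided that an angle condition holds and the search does not degenerate. Exact, bounded and Wolfe-Powell searches are covered. The first two are settled by one first-order expansion at the accumulation point, without closed maps, compactness or the mean value theorem. An example shows that the bounded search needs a non-degeneracy assumption which the original paper does not state.

## 1 Introduction

The problem under study is

$$\min\ \{f(x) : x \in H\}, \tag{1}$$

where $H$ is a real Hilbert space, possibly $\mathbb{R}^n$, and $f$ is continuously Fréchet differentiable. Convergence is in norm unless stated otherwise. For $D=(d^1,\dots,d^p)\in H^p$ and $\lambda\in\mathbb{R}^p$ we write $D\lambda=\sum_i\lambda_i d^i$.

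Gómez and Gómez [5] analyse processes of the following form:

1. Start from a point $x_0$, with $k=0$.
2. Select a tuple of directions $D_k\in G(x_k)$.
3. Search the variety $x_k+D_k\mathbb{R}^p$ for a point $x_{k+1}\in S(x_k,D_k)$.
4. Increase $k$ and repeat from step 2.

Their main result is the global convergence of $A=S\circ G$ for several selectors $G$ and searches $S$. They prove nine closedness and continuity lemmas, to be combined with Zangwill's theorem [9], and leave the final statement to the reader. We state it as Theorem 2, with the stationary points as solutions. We have added an explicit non-degeneracy assumption for the bounded search, since the statement is false without one. The conditional form, which assumes a descent function for a general solution set, is recovered in Section 3.4 with no added assumption.

Shorter routes than that of [5] are known, because a search in a subspace is at least as good as a search along a line in it (see for example [3]). The closest arguments for exact line searches are the following.

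- In $\mathbb{R}^n$ one can extract a convergent sequence of unit directions, pass to the limit for each fixed step length, and then let that length tend to zero. This is the core of the closed-map proof [9], and it needs a compact unit sphere.
- Polak [7] uses the mean value theorem to obtain a uniform decrease on a neighbourhood of each non-stationary point.
- Bertsekas [1, Proposition 1.2.1] first treats the Armijo rule, by compactness and the mean value theorem, and then compares exact and limited minimization with it.

For steepest descent, results of this kind go back to Curry [4], and to Byrd and Tapia [2] in normed spaces.

Our simplification is to test a single step, of length *proportional to the distance from the iterate to the accumulation point*. If that point were not stationary, this step would take $f$ below its limiting value. The argument needs one passage to the limit, no further subsequence, no neighbourhood estimate and no auxiliary step rule, and it is the same in every dimension. We have not seen this choice of step elsewhere, although it is elementary.

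For the inexact search we apply the classical argument of Wolfe [8] directly to the whole step. Mannel [6, Remark 4.9 and Theorem 4.11] observed that continuity of the gradient suffices for it at accumulation points in Hilbert space. This part consists of two inequalities, and we claim no improvement on it.

None of these results is used below. The proof of the main theorem is entirely contained in Section 2.

## 2 Basic convergence theory

### 2.1 Global convergence theorem

Fix $\rho>0$ and $0<\alpha<\beta<1$.

**Definition 1** *The descent cone at $x$ is*

$$C(x)=\{d\in H : \langle\nabla f(x),d\rangle\le-\rho\,\|\nabla f(x)\|\,\|d\|\}. \tag{2}$$

*A Wolfe-Powell step at $x$ is a vector $d$ such that*

$$f(x+d)-f(x)\le\alpha\langle\nabla f(x),d\rangle, \tag{3}$$

$$\langle\nabla f(x+d),d\rangle\ge\beta\langle\nabla f(x),d\rangle. \tag{4}$$

**Theorem 1** *Let $f(x_{k+1})\le f(x_k)$ for all $k$, and let $x_k\to\bar x$ along an infinite set of indices $K$. Suppose there are vectors $d_k\in C(x_k)$, $k\in K$, with one of the following properties:*

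*(E) $\inf_{k\in K}\|d_k\|>0$, and $f(x_{k+1})\le f(x_k+td_k)$ for all $t\in[0,1]$ and $k\in K$;*

*(W) for all $k\in K$, $d_k=x_{k+1}-x_k$ is a non-zero Wolfe-Powell step at $x_k$.*

*Then $\nabla f(\bar x)=0$.*

**Proof** All limits are taken along $K$. Put $g_k=\nabla f(x_k)$ and $g=\nabla f(\bar x)$, so that $g_k\to g$. By monotonicity and continuity,

$$f(\bar x)\le f(x_{k+1})\quad\text{for all }k. \tag{5}$$

*Case (E).* Define

$$e_k=\|x_k-\bar x\|+2^{-k},\qquad y_k=x_k+\frac{2e_k}{\rho}\,\frac{d_k}{\|d_k\|}.$$

Then $\|y_k-\bar x\|\le(1+2/\rho)e_k$. The Cauchy-Schwarz inequality and (2) give $\langle g_k,y_k-\bar x\rangle\le e_k\|g_k\|-2e_k\|g_k\|$. Since $e_k\to0$, the point $y_k$ lies on the segment $[x_k,x_k+d_k]$ for large $k$, and so by (E) and (5)

$$0\le f(y_k)-f(\bar x)=\langle g_k,y_k-\bar x\rangle+o(e_k)\le-e_k\|g_k\|+o(e_k).$$

The equality is the definition of the derivative at $\bar x$, together with $\langle g-g_k,y_k-\bar x\rangle=o(e_k)$. Dividing by $e_k$ and taking the limit gives $g=0$.

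*Case (W).* From (2), (3), (5), and from (2), (4), we get respectively

$$\alpha\rho\,\|g_k\|\,\|d_k\|\le f(x_k)-f(\bar x),$$

$$(1-\beta)\rho\,\|g_k\|\le\frac{\langle g_{k+1}-g_k,d_k\rangle}{\|d_k\|}\le\|g_{k+1}-g_k\|.$$

If $g\ne0$, the first line gives $d_k\to0$, hence $x_{k+1}\to\bar x$ and $g_{k+1}\to g$. The second line then gives $g=0$, a contradiction. □

### 2.2 Descent methods in a linear variety

We now describe the algorithms of [5]. The functions $h_0,\dots,h_3$ are continuous and non-negative on $H$, and $D^{\mathrm T}D$ is the Gram matrix of $D$. The norm $\|D\|_\infty$ is $\max_i\|d^i\|$ or, in $\mathbb{R}^n$, the largest modulus of an entry of $D$; either choice will do.

**Definition 2** *The angle, boundedness and full-rank conditions on $D$ at $x$ are, in this order,*

$$D\lambda\in C(x)\ \text{ for some }\lambda\ne0, \tag{6}$$

$$\|D\|_\infty\le h_1(x), \tag{7}$$

$$\det(D^{\mathrm T}D)\ge h_2(x). \tag{8}$$

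*The set $G_1(x)$ consists of the tuples satisfying (6) and (7), and $G_2(x)$ of those satisfying all three conditions. The set $G_{11}(x)$ is defined like $G_1(x)$, with $\|\lambda\|=h_0(x)$ in place of $\lambda\neq0$.*

**Definition 3** *The exact search $S_1(x,D)$ is the set of minimizers of $f$ on $x+D\mathbb{R}^p$.*

*The bounded search $S_2(x,D)$ is the set of minimizers of $f$ on $\{x+D\lambda:\|\lambda\|\le h_3(x)\}$.*

*The inexact search $S_W(x,D)$ is the set of points $x+D\lambda$, $\lambda\ne0$, for which $D\lambda$ is a Wolfe-Powell step belonging to $C(x)$. The restriction $\|\lambda\|\le h_3(x)$ may be added, and everything said about $S_W$ holds for both versions.*

We consider infinite sequences generated by the process, so each search performed is assumed to return a point. The sequences need not be bounded.

**Theorem 2** *Let $x_{k+1}\in S(x_k,D_k)$ for all $k$, and let $x_k\to\bar x$ along an infinite set $K$. Then $\nabla f(\bar x)=0$ in each of the following cases, where the conditions are required only for large $k\in K$:*

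*i) $S=S_1$, and $D_k\mathbb{R}^p$ contains a non-zero vector of $C(x_k)$;*

*ii) $S=S_2$, and there are $\lambda_k$ with $\|\lambda_k\|\le h_3(x_k)$, $D_k\lambda_k\in C(x_k)$ and $\|D_k\lambda_k\|\ge\delta$, for a fixed $\delta>0$;*

*iii) $S=S_W$, and $x_{k+1}\ne x_k$.*

*In particular, let $D_k\in G_2(x_k)$ for all $k$ and $h_2(\bar x)>0$. Then $\nabla f(\bar x)=0$ for $S_1$ and $S_W$, and also for $S_2$ if $h_3(\bar x)>0$.*

**Proof** The values $f(x_k)$ do not increase: $S_1$ and $S_2$ allow $\lambda=0$, and for $S_W$ we have (2) and (3). Discard finitely many indices of $K$. In case i), property (E) holds with the given vector scaled to length one. In case ii), it holds with $d_k=D_k\lambda_k$. Case iii) is (W).

For the last assertion, $\det(D_k^{\mathrm T}D_k)\ge h_2(\bar x)/2$ for large $k\in K$. Thus $D_k\lambda\ne0$ whenever $\lambda\ne0$, which gives i) and iii). By (7), the $p$ eigenvalues of these Gram matrices are bounded above. Their product is bounded away from zero, so the least one is at least some $c^2>0$. Scaling the vector in (6) to $\|\lambda_k\|=h_3(x_k)$ gives $\|D_k\lambda_k\|\ge c\,h_3(x_k)$, and ii) follows. □

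The non-degeneracy assumptions cannot simply be omitted. The tuple $D=0$ belongs to $G_1(x)$ and $G_{11}(x)$, and to $G_2(x)$ if $h_2(x)=0$, so it lets the process stay at a non-stationary point. For the bounded search, even independent directions and strict descent are not enough.

EXAMPLE: Take $H=\mathbb{R}$, $p=1$, $f(x)=x^2/2$, $\rho\le1$, $h_0=h_1=h_3=1$, and

$$x_k=1+2^{-k},\qquad D_k=-2^{-k-1}.$$

With $\lambda=1$ we see that $D_k\in G_1(x_k)\cap G_{11}(x_k)$. The minimizer of $f$ on $[x_k-2^{-k-1},x_k+2^{-k-1}]$ is the left endpoint, which is $x_{k+1}$. Hence both $S_2\circ G_1$ and $S_2\circ G_{11}$ generate this sequence. Its limit is $1$, and $f'(1)\neq0$.

## 3 Extensions

### 3.1 Variable number of directions

Theorem 1 involves one vector per iteration. Cases i)–iii) of Theorem 2 therefore hold when $D_k$ has $p_k$ columns, even if $\{p_k\}$ is unbounded. So does the last assertion for $S_1$ and $S_W$. Only the eigenvalue estimate for $S_2$ uses a bound on $p_k$, and such a bound is assumed in [5].

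### 3.2 Inexact search

Null steps are the only obstacle for $S_W$, whatever the selector.

**Corollary 1** *A sequence generated with $S_W$ is eventually constant, or else all its accumulation points are stationary.*

**Proof** If the sequence is not eventually constant, each block of consecutive equal terms is finite. Replacing every block by one term preserves the accumulation points, and Theorem 2 iii) applies. □

### 3.3 Hilbert spaces

Section 2 already covers infinite dimension. In that setting, [5] assumes that $f$ is weakly continuous and, for $G_2$, that all directions lie in one finite-dimensional subspace. Theorem 2 needs neither assumption. It also includes the inexact search, which [5] treats only in $\mathbb{R}^n$.

### 3.4 Other solution sets

The lemmas of [5] also yield a conditional statement for a general solution set $\Gamma$. For completeness we derive it too.

Put $A(x)=\bigcup_{D\in G(x)}S(x,D)$. A descent function for $A$ and $\Gamma$ satisfies, in particular, $Z(y)<Z(x)$ whenever $x\notin\Gamma$ and $y\in A(x)$. Call $G$ closed if $x_k\to x$, $D_k\rightharpoonup D$ weakly and $D_k\in G(x_k)$ imply $D\in G(x)$.

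**Proposition 1** *Suppose that a descent function exists for $A=S\circ G$ and $\Gamma$. Then every accumulation point $\bar x$ of a sequence generated by $A$ lies in $\Gamma$, in each of these cases:*

*a) $S$ is $S_1$ or $S_2$, and $G$ is $G_1$ or $G_{11}$;*

*b) $S$ is $S_1$ or $S_2$, $f$ is weakly continuous, and $G$ is any closed selector imposing (7);*

*c) $A=S_1\circ G_2$, $f$ is weakly continuous, and the directions used lie in one finite-dimensional subspace;*

*d) $S=S_W$, and $\Gamma$ contains the stationary points.*

In $\mathbb{R}^n$, weak continuity and the subspace assumption are automatic. The restriction in d) is also needed in [5], where $S_W$ is shown to be closed only at non-stationary points.

**Proof** If $\bar x\in A(\bar x)$ then $\bar x\in\Gamma$, since otherwise $Z(\bar x)<Z(\bar x)$.

a) The choice $D=0$ gives $\bar x\in A(\bar x)$.

b) By (7) and weak sequential compactness of balls, there is a subsequence with $x_k\to\bar x$ and $D_k\rightharpoonup\bar D$. For $S_2$ and $\|\mu\|\le1$, inequality (5) gives

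$$f(\bar x)\le f\big(x_k+h_3(x_k)D_k\mu\big)\longrightarrow f\big(\bar x+h_3(\bar x)\bar D\mu\big).$$

For $S_1$ the same holds for every $\mu$, with $h_3$ replaced by $1$. Thus $\bar x\in S(\bar x,\bar D)$, and $\bar D\in G(\bar x)$ by hypothesis.

c) If $h_2(\bar x)=0$, argue as in a). Otherwise obtain $\bar x\in S_1(\bar x,\bar D)$ as in b). Now $D_k\to\bar D$ in norm, so (7) and (8) pass to the limit. Theorem 2 gives $C(\bar x)=H$, so (6) holds as well, and $\bar D\in G_2(\bar x)$.

d) By Corollary 1, either $\bar x\in A(\bar x)$ or $\bar x$ is stationary. □

For bounded $\{p_k\}$, the same proof applies along a subsequence on which $p_k$ is constant.

## 4 Applications

### 4.1 Gradient and Newton-like directions

Let the first column of $D_k$ be $d(x_k)$, where $d$ is continuous, $d(x)\in C(x)$, and $d(x)\ne0$ whenever $\nabla f(x)\ne0$. An example is $d(x)=-B\nabla f(x)$, with $B$ self-adjoint, $\sigma_l I\le B\le\sigma_h I$, $\sigma_l>0$ and $\rho=\sigma_l/\sigma_h$.

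Then all accumulation points are stationary for $S_1$, and for $S_2$ if $h_3>0$. Indeed, at a non-stationary accumulation point we would have $d(x_k)\to d(\bar x)\ne0$ along $K$. Case i) of Theorem 2, or case ii) with $\lambda_k=(h_3(x_k),0,\dots,0)$, would then give a contradiction.

The other columns may be unbounded or linearly dependent. In particular, gradient and Newton directions can be combined even where they become parallel.

### 4.2 Optimal control problems

The control algorithm of [5] starts from a feasible control $u_0$ and minimizes a cost $J$ over the controls in $u_k+\mathcal U_k$ with $\|u\|_{L_\infty}\le M$. The $\mathcal U_k$ are subspaces of one finite-dimensional space $\mathcal U$ of step functions. Assume that $J$ is continuously differentiable on $L_2$ and that each $\mathcal U_k$ contains a non-zero vector of $C(u_k)$.

Then every $L_2$ accumulation point $\bar u$ with $\|\bar u\|_{L_\infty}<M$ satisfies $\nabla J(\bar u)=0$. To see this, note that $u_k-\bar u\in\mathcal U$, where the $L_2$ and $L_\infty$ norms are equivalent. Hence there is a $\delta>0$ such that, for large $k\in K$, every step from $u_k$ in $\mathcal U_k$ of length at most $\delta$ is feasible. Property (E) follows. We make no claim when the bound on the control is active at $\bar u$.
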